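# Running time of distributed gradient tracking with independent Bernoulli refreshes: tight bounds on every undirected network

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the GT-VR algorithm of Jiang, Zeng, Sun and Chen, each agent tosses its own coin to decide when to recompute its full local gradient. Its neighbors must wait for the result, and the delay spreads through the network. This paper asks how long an iteration then takes. We determine the answer up to a universal constant on every connected undirected network and for arbitrary refresh probabilities. It is given by a deterministic elimination procedure that evaluates a weighted entropy of walks. We also determine the best running time of GT-VR for smooth non-convex problems with $n$ well-connected agents and $m\ge n^2$ samples per agent. It is $\Theta(n^{1/3}m^{2/3}L\Delta/\epsilon)$ with independent coins and $\Theta(n^{-1/3}m^{2/3}L\Delta/\epsilon)$ with a common coin.

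## I. Introduction

Distributed finite-sum optimization spreads a large dataset over a network so that the agents can compute in parallel. Variance reduction makes most of their iterations cheap. SVRG [2], [3] corrects sampled gradients by a periodically refreshed full gradient, and its loopless version [4] triggers the refresh by a coin. Jiang et al. [1] combine such an estimator with gradient tracking. Their algorithm, GT-VR, gives every agent an *independent* Bernoulli($P$) coin, and they count $2+mP$ gradient evaluations per agent and iteration.

This count measures work rather than time. With a common coin, all agents refresh together, and an iteration does take expected time $2+mP$. With independent coins and a global barrier, it takes $2+m(1-(1-P)^n)$. GT-VR lies between these cases, since an agent waits only for its neighbors. Distant refreshes overlap in time, while nearby ones add up. How much time do the independent coins cost on a given network?

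Local synchronization with random task times has a long history. Rajsbaum and Sidi [5] give asymptotically tight bounds for exponential times, and Lipman and Stout [6] analyze directed cycles. Vishnoi [7] bounds the slowdown for light tails in terms of the maximum degree. First-moment upper bounds for general graphs appear in [8] and are applied to decentralized optimization in [9]. Experiments in [10] show that sparse topologies mitigate stragglers. The closest work on general topologies is by Zeng, Tan and Xia [11]. Using last-passage percolation, they give a necessary condition and a different sufficient condition for bounded slowdown under heavy tails. To our knowledge, no earlier work determines the cost of rare, long delays within a constant factor on an arbitrary network.

This paper makes three contributions.

1. We determine the time per iteration on **every connected undirected network** within a universal constant factor. There is no assumption on degrees, symmetry, growth or mixing, and the agents may use different probabilities.
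2. We show that the sizes of the largest balls in the network do not determine this time. Two networks can agree on these sizes, up to constants, at every radius and still differ by a factor of order $\log n/\log\log n$.
3. We prove matching bounds on the running time of optimally tuned GT-VR. Independent coins cost a factor $\Theta(n^{2/3})$, and no choice of network, step-size or probability removes it.

Section II collects preliminaries, and Section III describes the algorithm and its timing. Section IV states the results, which are proved in Section V. Section VI gives the example in item 2, and Section VII concludes.

## II. Notations and Preliminaries

### A. Mathematical notations

Logarithms are natural, $\|\cdot\|$ is the Euclidean or operator norm, and $H$ is Shannon entropy. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants only. A *word* is a finite sequence of letters, and $|Y|$ is its length. Every random word below takes finitely many values. We set $e^{-\infty}=0$ and $\sup\emptyset=-\infty$.

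### B. Stochastic theory

**Proposition II.1.**

1. For $\theta>0$ and $g_k\in[-\infty,\infty)$, the supremum of $\theta H(p)+\sum_kp_kg_k$ over finitely supported distributions $p$ is $\theta\log\sum_ke^{g_k/\theta}$.
2. Let $Y$ take finitely many values, and suppose $\mathbb Ee^{G_y}\le e^\beta$ for each fixed $y$. Then $\mathbb EG_Y\le H(Y)+\beta$, however $Y$ depends on $(G_y)$.
3. Let $Z\ge0$ be a function of finitely many independent variables. Suppose there are functions $Z^{(i)}$, not depending on the $i$th variable, with $0\le Z-Z^{(i)}\le1$ and $\sum_i(Z-Z^{(i)})\le Z$. Then $\log\mathbb Ee^{\lambda Z}\le(e^\lambda-1)\mathbb EZ$ for all $\lambda\ge0$.

Item 1 is the Gibbs variational principle. Item 2 follows from Jensen's inequality: if $p$ is the law of $Y$, then $\mathbb E\log(p(Y)e^{G_Y})\le\log\sum_yp(y)\mathbb Ee^{G_y}$. Item 3 is [12, Theorem 6.12].

## III. Problem Description and Timing Model

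The agents $\mathcal V=\{1,\dots,n\}$, $n\ge2$, minimize
$$f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)=\frac1m\sum_{j=1}^mf_{i,j}(x).$$
The network is strongly connected. Its weight matrix $W$ is doubly stochastic with positive diagonal, and $\rho=\|W-\frac1n\mathbf 1\mathbf 1^T\|$. It is *undirected* if $w_{ir}>0$ implies $w_{ri}>0$.

> **Algorithm 1: GT-VR [1] at agent $i$**
>
> Set $x_i^1=\tau_i^1=x^1$ and $y_i^1=v_i^1=\nabla f_i(x^1)$. For $k=1,2,\dots$:
>
> 1. $x_i^{k+1}=\sum_rw_{ir}(x_r^k-\eta y_r^k)$.
> 2. Draw $l_i^{k+1}\sim\mathrm{Bernoulli}(P_i)$. Set $\tau_i^{k+1}=x_i^{k+1}$ if $l_i^{k+1}=1$, and $\tau_i^{k+1}=\tau_i^k$ otherwise.
> 3. Draw $j=j_i^{k+1}$ uniformly from $\{1,\dots,m\}$ and set $v_i^{k+1}=\nabla f_{i,j}(x_i^{k+1})-\nabla f_{i,j}(\tau_i^{k+1})+\nabla f_i(\tau_i^{k+1})$.
> 4. $y_i^{k+1}=\sum_rw_{ir}(y_r^k+v_r^{k+1}-v_r^k)$.

A component gradient takes one unit of time. Messages and vector operations are instantaneous, and an agent waits only for the messages it needs.

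Each iteration has two communication rounds, so we define
$$d(u,v)=\min\{r\ge0:(W^{2r})_{vu}>0\},\qquad B(u,r)=\{v:d(u,v)\le r\}.$$
Thus $d$ is half the hop distance, rounded up. The time $T_i^k$ at which $v_i^k$ is ready satisfies $T_i^1=m$ and
$$T_i^{k+1}=\max_{u:\,d(u,i)\le1}T_u^k+2+m\,l_i^{k+1}.$$

A *refresh* is a pair $(i,k)$ with $l_i^k=1$. A *chain* is a sequence of refreshes $(u_1,k_1),(u_2,k_2),\dots$ with $k_{t+1}>k_t$ and $d(u_t,u_{t+1})\le k_{t+1}-k_t$. Let $Z_K$ be the largest size of a chain within the first $K$ rounds of coins. Unrolling the recursion gives
$$T^K:=\max_iT_i^K=m+2(K-1)+mZ_{K-1}.\tag{1}$$

**Remark III.1.** Identity (1) is the standard last-passage representation of a synchronized system [8], [11]. A refreshed gradient is used in the iteration that requests it, so it cannot be computed in the background without changing the algorithm.

## IV. Running Time Results

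**Assumption IV.1.** All coins $l_i^k$ and indices $j_i^k$ are independent, and $P_i\in(0,1]$.

The sequence $\mathbb EZ_K$ is subadditive. Hence the *waiting rate*
$$\gamma=\lim_{K\to\infty}\frac{\mathbb EZ_K}{K}=\inf_{K\ge1}\frac{\mathbb EZ_K}{K}\tag{2}$$
exists, and the long-run time per iteration is $2+m\gamma$. Write $P(C)=\sum_{i\in C}P_i$ for $C\subseteq\mathcal V$. The following deterministic test compares $\gamma$ with $1/s$.

> **Algorithm 2: Test of an integer scale $s\ge1$**
>
> 1. If $sP(B(v,2s))\ge1$ for some agent $v$, **reject**.
> 2. Scan the agents in non-increasing order of $P(B(v,s))$. Keep $v$ if $B(v,s)$ is disjoint from the radius-$s$ balls of all agents kept before. Call the kept agents $z_1,\dots,z_q$, in order, and set
> $$\mu_a=sP(B(z_a,s)),\qquad\theta_a=\frac1{\log(e/\mu_a)}.$$
> 3. Set $A(a,b)=-3$ if $d(z_a,z_b)\le6s$, and $A(a,b)=-\infty$ otherwise.
> 4. For $h=q,q-1,\dots,1$: if the pivot $A(h,h)$ is nonnegative, **reject**. Otherwise, for all $a,b<h$, update
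> $$A(a,b)\leftarrow\theta_h\log\left(e^{A(a,b)/\theta_h}+\frac{e^{(A(a,h)+A(h,b))/\theta_h}}{1-e^{A(h,h)/\theta_h}}\right).$$
> 5. **Accept.**

Let $S$ be the first rejected scale among $1,2,4,\dots$. Step 1 rejects once $s\ge\max\{n,1/P(\mathcal V)\}$. So $S$ is found after logarithmically many tests, each using $O(n^3)$ arithmetic operations, exponentials and logarithms.

**Theorem IV.1.** *Under Assumption IV.1, every connected undirected network satisfies*
$$\frac1{90\,S}\le\gamma\le\frac{16}{S}.$$
*In particular, the long-run time per iteration of GT-VR is $\Theta(1+m/S)$, with universal constants.*

**Remark IV.1.** Step 1 detects a single region in which refreshes are frequent. Step 4 detects a second cause of delay. Each of many regions may produce a burst of refreshes only rarely, yet the longest chain can pass through whichever region has one. The typical size of a burst in region $a$ is governed by $\theta_a$. If all $\mu_a$ equal $\mu$, Step 4 is Gaussian elimination. It then accepts exactly when the graph in Step 3 has spectral radius below $(e/\mu)^3$.

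**Remark IV.2.** Suppose the local sample sizes are unequal and occupy $J$ ranges $(M_j/2,M_j]$. Let $\gamma_j$ be the waiting rate when only the refreshes of class $j$ count. The refresh time per iteration lies between $\frac12\max_jM_j\gamma_j$ and $\sum_jM_j\gamma_j$. To apply Theorem IV.1 to class $j$, give each other agent $1/n$ times the largest probability in that class, which at most doubles $\gamma_j$. This determines the time within a factor $O(J)$.

We next optimize the parameters, taking $P_i=P$ as in [1]. Let $\bar x^k=\frac1n\sum_ix_i^k$.

**Definition IV.1.** A triple $(\eta,P,K)$ is *$\epsilon$-accurate* if $\frac1K\sum_{k=1}^K\mathbb E\|\nabla f(\bar x^k)\|^2\le\epsilon$ for every problem, in every dimension, with $L$-smooth components and
$$f(x^1)-\inf f\le\Delta,\qquad\frac1n\sum_i\|\nabla f_i(x^1)-\nabla f(x^1)\|^2\le L\Delta.$$
Let $\mathcal T_{\rm ind}$ be the infimum of $\mathbb ET^K$ over these triples. Define $\mathcal T_{\rm com}$ in the same way when all agents share one coin per iteration.

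**Theorem IV.2.** *Let $m\ge n^2$ and $\epsilon\le L\Delta/(64m)$. On every strongly connected network,*
$$\mathcal T_{\rm ind}\gtrsim n^{1/3}m^{2/3}\,\frac{L\Delta}\epsilon,\qquad\mathcal T_{\rm com}\gtrsim n^{-1/3}m^{2/3}\,\frac{L\Delta}\epsilon.$$
*If $\rho^2\le1/3$, both bounds are attained up to universal constants, with $P=1/(nm)$ and $P=1/m$ respectively.*

**Remark IV.3.** SVRG on one machine has the guarantee $O((nm)^{2/3}L\Delta/\epsilon)$ [3]. Relative to it, a common coin gives speedup $n$, as GT-SAGA does [13], while independent coins give $n^{1/3}$. The lower bounds concern Algorithm 1, not all distributed methods. The convergence theorem in [1] assumes $\rho^2<1/3$ and a condition that forces $P>1/2$, so we also prove convergence for small $P$.

## V. Theoretical Analysis

The proof of Theorem IV.1 has three steps.

1. We show that the pivots measure a weighted entropy of walks between the balls $B(z_a,s)$.
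2. We show that small entropy bounds the longest chain.
3. We show that large entropy produces a long chain.

The proof of Theorem IV.2 comes last. We begin with two elementary bounds, obtained by a box argument of the kind used in [11].

**Lemma V.1.**

*(a) If the network is undirected and Step 1 rejects $s$, then $\gamma\ge1/(8s)$.*

*(b) If all $P_i=P$, then $\gamma\ge\frac17\min\{nP,\sqrt P\}$ on every strongly connected network.*

*Proof.* (a) Take windows of $s$ iterations separated by $4s$ iterations. Each contains a refresh in $B(v,2s)$ with probability at least $1-e^{-1}$. One refresh from each successful window gives a chain, so $\gamma\ge(1-e^{-1})/(5s)$.

(b) Let $r=\lceil\max\{1/(nP),P^{-1/2}\}\rceil$. Since $|B(u,r)|\ge\min\{n,r\}$, we have $Pr|B(u,r)|\ge1$ for all $u$. Start at any agent and use periods of $2r$ iterations. In the second half of each period, look for a refresh in the radius-$r$ ball of the current agent. If there is one, append it to the chain and move to its agent. Each period succeeds with conditional probability at least $1-e^{-1}$. Thus $\gamma\ge(1-e^{-1})/(2r)$, which gives the claim. ∎

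### A. Weighted entropy and the pivots

In Subsections A–C the network is undirected and $s$ passes Step 1. Then $\mu_a<1$ and $1>\theta_1\ge\dots\ge\theta_q>0$. Put $\theta_{q+1}=0$.

Call the letters $a,b\in\{1,\dots,q\}$ *adjacent* if $d(z_a,z_b)\le6s$. A *walk* is a word whose consecutive letters are adjacent. For a random word $Y$, obtain $Y^{[h]}$ by deleting all letters larger than $h$, and define
$$\mathsf H(Y)=\sum_{h=1}^q(\theta_h-\theta_{h+1})H(Y^{[h]})=\sum_{h=1}^q\theta_hH(Y^{[h]}\mid Y^{[h-1]}).$$
Weighted sums of entropies of nested factors come from the dimension theory of self-affine sets [14], [15]. We evaluate this one by state elimination, in the manner of the Floyd–Warshall algorithm.

Let $Y^{(h)}$ be obtained by replacing the letters larger than $h$ with blanks. If $|Y|=N$ always, the blanks have at most $2^N$ placements, so
$$H(Y^{[h]})\le H(Y^{(h)})\le H(Y^{[h]})+N\log2.\tag{3}$$

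Add a letter $0$, adjacent to itself and to all letters, and include it in the array $A$. It is never eliminated and does not affect the other entries. Let $A_h$ be the array after $q,\dots,h+1$ have been eliminated.

**Lemma V.2.** *If the test reaches $A_h$, then for $0\le a,b\le h$,*
$$A_h(a,b)=\sup\{\mathsf H(Y)-3\,\mathbb E(|Y|+1)\},$$
*where $Y$ ranges over random words with letters larger than $h$ such that $aYb$ is a walk.*

*Proof.* For $h=q$ only the empty word is possible, and the claim is Step 3.

Assume the claim for $h$. Let $a,b<h$, and let $Y$ have letters at least $h$. The number of occurrences of $h$ is equivalent to $Y^{[h]}$. If its law is $p$, it contributes $\theta_hH(p)$ to $\mathsf H(Y)$.

Condition on this number being $k$, and write $Y=Y_0hY_1h\cdots hY_k$. Then $|Y|+1=\sum_i(|Y_i|+1)$. For $r\ge h$, the word $Y^{[r]}$ is equivalent to the tuple $(Y_i^{[r]})_i$. Hence, for $r>h$,
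$$H(Y^{[r]}\mid Y^{[r-1]})\le\sum_iH(Y_i^{[r]}\mid Y_i^{[r-1]}),$$
with equality when the pieces are independent. The pieces can be chosen freely, so the supremum of the remaining terms, given $k$, is
$$g_0=A_h(a,b),\qquad g_k=A_h(a,h)+(k-1)A_h(h,h)+A_h(h,b)\quad(k\ge1).$$
By Proposition II.1(1), optimizing over $p$ gives $\theta_h\log\sum_ke^{g_k/\theta_h}$. Since $A_h(h,h)<0$, summing the geometric series gives the update in Step 4. ∎

**Proposition V.1.**

*(a) If $s$ is accepted, there is a finite $C_0$, independent of $N$, such that $\mathsf H(Y)\le3N+C_0$ for every random word $Y$ that is a walk with $N$ letters.*

*(b) If $s$ is rejected in Step 4, then for arbitrarily large $N$ there is such a word with $\mathsf H(Y)\ge\frac52N$.*

*Proof.* For (a), apply Lemma V.2 and take $C_0=A_0(0,0)+3$.

For (b), suppose $A_h(h,h)\ge0$. By Lemma V.2 there is a random word $Y$ with letters larger than $h$ such that $hYh$ is a walk and
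$$\mathsf H(Y)\ge3\ell-0.1\ge2.9\,\ell,\qquad\text{where }\ell=\mathbb E(|Y|+1).$$
Form the walk $U=Y_1hY_2h\cdots Y_Jh$ from independent copies of $Y$. Then $\mathsf H(U)=J\mathsf H(Y)$.

Let $N=\lceil1.1J\ell\rceil$. If $|U|\le N$, pad $U$ with copies of $h$ to obtain a walk $\tilde U$ of length $N$. Otherwise let $\tilde U$ consist of $N$ copies of $h$. On the first event, for $r\ge h$, the word $U^{[r]}$ is the prefix of $\tilde U^{[r]}$ ending at its $J$th letter $h$. For $r<h$ both words are empty. Therefore
$$H(U^{[r]})\le H(\tilde U^{[r]})+\log2+\mathbb P(|U|>N)\,J\log|\operatorname{supp}Y|.$$
The probability tends to zero by the law of large numbers. So $\mathsf H(\tilde U)\ge2.9J\ell-o(J)\ge\frac52N$ for large $J$. ∎

### B. Accepted scales

**Proposition V.2.** *If $s$ is accepted, then $\gamma\le8/s$.*

*Proof.* By the scanning order in Step 2, each agent $v$ can be given a label $a$ such that
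$$d(v,z_a)\le2s,\qquad sP(B(v,s))\le\mu_a.\tag{4}$$

Divide $sN$ iterations into $N$ blocks of length $s$. Let $\xi_{a,t}$ be the largest $k$ such that block $t$ contains a refresh by an agent $v$ with label $a$, together with $k$ other refreshes in $B(v,s)$. Set $\xi_{a,t}=0$ if no agent with label $a$ refreshes in that block. A union bound, (4) and Step 1 give, for $k\ge1$,
$$\mathbb P(\xi_{a,t}\ge k)\le sP(B(z_a,2s))\,\frac{\mu_a^k}{k!}\le\frac{\mu_a^k}{k!}.$$
Since $e^{1/\theta_a}=e/\mu_a$, it follows that
$$\mathbb Ee^{\xi_{a,t}/\theta_a}\le\sum_{k\ge0}\frac{e^k}{k!}=e^e.\tag{5}$$

Take a longest chain and extend it to a path that visits one agent per iteration and moves distance at most one per step. In each block, select the agent of the first refresh of the chain. If the block contains no refresh of the chain, select any agent that the path visits there. Let $Y_t$ be the label of the agent selected in block $t$.

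Agents selected in consecutive blocks are within distance $2s$, so $Y$ is a walk by (4). Within a block, the chain stays in the radius-$s$ ball of the selected agent. Hence
$$Z_{sN}\le N+\sum_{t=1}^N\xi_{Y_t,t}.\tag{6}$$

For a fixed word $y$ with blanks, let $G_y$ be the sum of $\xi_{y_t,t}/\theta_{y_t}$ over its non-blank positions. Different blocks are independent, so (5) gives $\mathbb Ee^{G_y}\le e^{eN}$. Applying Proposition II.1(2) to $Y^{(h)}$, and then (3), yields
$$\mathbb E\sum_{t:\,Y_t\le h}\frac{\xi_{Y_t,t}}{\theta_{Y_t}}\le H(Y^{(h)})+eN\le H(Y^{[h]})+4N.$$
Multiply by $\theta_h-\theta_{h+1}$ and sum over $h$. Since $\sum_{h\ge a}(\theta_h-\theta_{h+1})=\theta_a<1$, we obtain
$$\mathbb E\sum_t\xi_{Y_t,t}\le\mathsf H(Y)+4N\le7N+C_0.$$
By (6), $\mathbb EZ_{sN}\le8N+C_0$. Letting $N\to\infty$ proves the claim. ∎

### C. Rejected scales

**Proposition V.3.** *If $s$ is rejected in Step 4, then $\gamma\ge1/(90s)$.*

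*Proof.* Take $N$ and $Y$ from Proposition V.1(b).

*Converting entropy into weight.* We use a coupling in the spirit of the Gumbel-max method [16]. Let $E_{a,t}$, for $a\le q$ and $t\le N$, be independent exponential variables of mean one. Generate the indicators $I_{a,t}=\mathbb I\{Y_t=a\}$ in lexicographic order of $(a,t)$ by
$$I_{a,t}=\mathbb I\{E_{a,t}\ge\log(1/\pi_{a,t})\},$$
where $\pi_{a,t}$ is the conditional probability of $\{Y_t=a\}$ given the earlier indicators. This produces a word with the law of $Y$.

Given the earlier indicators, and writing $\pi=\pi_{a,t}$, the mean of $E_{a,t}I_{a,t}$ is $\pi\log(1/\pi)+\pi$. This is at least the binary entropy of $\pi$. The chain rule and (3) now give
$$\mathbb E\sum_t\theta_{Y_t}E_{Y_t,t}\ge\sum_a\theta_aH(Y^{(a)}\mid Y^{(a-1)})=\sum_a(\theta_a-\theta_{a+1})H(Y^{(a)})\ge\tfrac52N.$$

*Fixing a timetable.* Let $Q=\sum_t\lfloor\theta_{Y_t}E_{Y_t,t}\rfloor$. Then $\mathbb EQ\ge\frac32N$ and $\mathbb EQ^2\le\mathbb E(\sum_{a,t}E_{a,t})^2\le2q^2N^2$. By Cauchy–Schwarz, $\mathbb P(Q\ge N)\ge1/(8q^2)$.

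There are at most $4^N$ vectors of nonnegative integers $(k_1,\dots,k_N)$ with sum $N$. So one deterministic such vector satisfies
$$\mathbb P\big(\text{some walk }y\text{ has }\theta_{y_t}E_{y_t,t}\ge k_t\text{ for all }t\big)\ge\frac{4^{-N}}{8q^2}.\tag{7}$$
The events $\{\theta_aE_{a,t}\ge k_t\}$ are independent and have probabilities $(\mu_a/e)^{k_t}$.

*Returning to the coins.* Divide $9sN$ iterations into $N$ stages. Stage $t$ has $k_t$ windows of length $s$, each followed by a gap of $2s$ iterations. It ends with a further gap of $6s$ iterations.

Call $(a,t)$ *open* if every window of stage $t$ contains a refresh in $B(z_a,s)$. These events are independent, because the balls are disjoint and so are the windows. Their probabilities are at least $(1-e^{-\mu_a})^{k_t}\ge(\mu_a/e)^{k_t}$. By monotonicity, the lower bound in (7) also holds for the existence of a walk $y$ with every $(y_t,t)$ open.

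Given such a walk, choose one refresh in $B(z_{y_t},s)$ from each window of each stage $t$. Consecutive choices, in stages $t\le t'$, are at distance at most $2s+6s(t'-t)$ and are more than that many iterations apart. They form a chain of size $N$. Hence
$$\mathbb P(Z_{9sN}\ge N)\ge\frac{4^{-N}}{8q^2}.\tag{8}$$

*Passing to the mean.* Setting one coin to zero lowers $Z_{9sN}$ by at most one, and does so only if that refresh lies in every longest chain. Thus Proposition II.1(3) applies. With $e^\lambda=4e$, it combines with (8) to give
$$N-\log(8q^2)\le\log\mathbb Ee^{\lambda Z_{9sN}}\le(4e-1)\,\mathbb EZ_{9sN}\le10\,\mathbb EZ_{9sN}.$$
Divide by $9sN$ and let $N\to\infty$. ∎

### D. Proofs of the theorems

**Proof of Theorem IV.1.** The scale $S$ is rejected, so Lemma V.1(a) or Proposition V.3 gives $\gamma\ge1/(90S)$. If $S\ge2$, then $S/2$ is accepted, and Proposition V.2 gives $\gamma\le16/S$. If $S=1$, use $\gamma\le1$. ∎

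For Theorem IV.2 we rescale so that $L=1$. The next two propositions hold for both independent and common coins, and are proved in the Appendix.

**Proposition V.4.** *There is a universal $c>0$ such that, if $\rho^2\le1/3$ and $\eta\le c\min\{\sqrt P,(nP^2)^{1/3}\}$, then every problem in Definition IV.1 satisfies $\sum_{k=1}^K\mathbb E\|\nabla f(\bar x^k)\|^2\le3\Delta/\eta$ for all $K$.*

**Proposition V.5.** *Let $m\ge2$ and $\epsilon\le\Delta/256$. On every network, an $\epsilon$-accurate triple satisfies $K\ge32$ and*
$$K\gtrsim\frac\Delta\epsilon\left(1+\frac{\min\{K,1/P\}^{2/3}}{n^{1/3}}\right).$$

**Proof of Theorem IV.2.** *Upper bounds.* Both stated values of $P$ are at most $n^{-2}$, so $(nP^2)^{1/3}\le\sqrt P$. Take $\eta=c(nP^2)^{1/3}$ and $K=\lceil3\Delta/(\eta\epsilon)\rceil$, which is $\epsilon$-accurate by Proposition V.4. We have $\mathbb EZ_K\le nPK$ with independent coins and $\mathbb EZ_K=PK$ with a common coin. In both cases (1) gives $\mathbb ET^K\le m+3K$. Since $m\le\Delta/\epsilon$, the upper bounds follow.

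*Lower bounds.* If $K<1/P$, Proposition V.5 gives
$$K\gtrsim\frac{(\Delta/\epsilon)^3}n\ge\frac{m^2}n\cdot\frac\Delta\epsilon\ge(nm^2)^{1/3}\frac\Delta\epsilon,$$
which suffices for both claims. Otherwise, (1), (2) and Proposition V.5 give
$$\mathbb ET^K\gtrsim\frac\Delta\epsilon\,F,\qquad F=(1+m\gamma)\big(1+(nP^2)^{-1/3}\big),$$
where $\gamma=P$ for a common coin. We use $1+x\ge x^\alpha$ for $x>0$ and $0\le\alpha\le1$.

For a common coin, $F\ge(mP)^{2/3}(nP^2)^{-1/3}=(m^2/n)^{1/3}$. For independent coins, apply Lemma V.1(b):

- If $P\le n^{-2}$, then $F\gtrsim(mnP)^{2/3}(nP^2)^{-1/3}=(nm^2)^{1/3}$.
- If $P>n^{-2}$, then $F\gtrsim m\sqrt P\,(nP^2)^{-1/4}=mn^{-1/4}\ge(nm^2)^{1/3}$, because $m\ge n^2$. ∎

## VI. Example

We show that the function $V(r)=\max_v|B(v,r)|$ does not determine $\gamma$. In particular, Step 1 of Algorithm 2 would not suffice by itself.

Let $\ell$ be large and $P=\ell^{-4}$. Attach paths of $2\ell$ edges to a hub, and make the far end of each path a vertex of its own clique.

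- The network $\mathcal G_1$ has $\ell$ cliques of size $\ell^3$.
- The network $\mathcal G_2$ has one clique of size $\ell^3$ and $\ell^2$ cliques of size $\ell^2$.

In both networks, $V(r)\asymp\ell^3$ for $1\le r\le\ell$, and $V(r)=n\asymp\ell^4$ for $r>\ell$.

In $\mathcal G_2$, the agents outside the small cliques refresh at total rate $O(1/\ell)$. In a window of $\ell$ iterations, a chain meets at most one small clique. The probability that some small clique has at least $k$ refreshes in the window is at most $\ell^{2-k}/k!$. The expected maximum is therefore below $2$, and $\gamma(\mathcal G_2)\lesssim1/\ell$.

In $\mathcal G_1$, a given clique has a refresh in a given iteration with probability $p\in[1/(2\ell),1/\ell]$. Put $k=\lfloor\log\ell/(2\log\log\ell)\rfloor$. The probability that this happens in exactly $k$ iterations of a window is
$$\binom\ell kp^k(1-p)^{\ell-k}\ge\tfrac14(2k)^{-k}\ge\frac1\ell.$$
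So some clique contains a chain of size $k$ in the window with probability at least $1-e^{-1}$. Chains from windows separated by $2\ell+1$ iterations can be joined, which gives $\gamma(\mathcal G_1)\gtrsim k/\ell$. Hence
$$\frac{\gamma(\mathcal G_1)}{\gamma(\mathcal G_2)}\gtrsim\frac{\log n}{\log\log n}.$$

## VII. Conclusion

We have determined, up to a universal constant, the time per iteration of GT-VR on every undirected network with equal local sample sizes. We have also shown that, for large local datasets on well-connected networks, independent coins reduce its best speedup from $n$ to $n^{1/3}$. A shared random seed restores the linear speedup. We do not have a constant-factor formula for directed networks or for widely unequal sample sizes.

## VIII. Appendix

Let $e_i^k=v_i^k-\nabla f_i(x_i^k)$, so that $e_i^1=0$. Condition on all coins and on all sample indices drawn before iteration $k$. Then $x_i^k$ and $\tau_i^k$ are fixed, and the errors $e_i^k$ are independent across agents. Each has mean zero and second moment at most $\|x_i^k-\tau_i^k\|^2$. Double stochasticity gives $\bar y^k=\bar v^k$ and $\bar x^{k+1}=\bar x^k-\eta\bar v^k$.

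### A. Proof of Proposition V.4

The argument follows the gradient tracking analyses in [1] and [13]. Let $\mathsf X_k,\mathsf Y_k,\mathsf U_k,\mathsf Q_k$ be the averages over $i$ of
$$\mathbb E\|x_i^k-\bar x^k\|^2,\quad\mathbb E\|y_i^k-\bar y^k\|^2,\quad\mathbb E\|x_i^k-\tau_i^k\|^2,\quad\mathbb E\|\bar x^k-\tau_i^k\|^2,$$
respectively, and let $\mathsf G_k=\mathbb E\|\frac1n\sum_i\nabla f_i(x_i^k)\|^2$. A symbol without a subscript denotes the sum over $k\le K$. We have $\mathsf X_1=\mathsf Q_1=0$, $\mathsf Y_1\le\Delta$ and $\mathbb E\|\bar v^k\|^2\le\mathsf G_k+\mathsf U_k/n$.

Smoothness and the identity $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$ give, after summation,
$$\sum_{k=1}^K\mathbb E\|\nabla f(\bar x^k)\|^2+(1-\eta)\mathsf G\le\frac{2\Delta}\eta+\mathsf X+\frac\eta n\mathsf U.\tag{9}$$

Since $2\rho^2\le2/3$,
$$\mathsf X_{k+1}\le\tfrac23(\mathsf X_k+\eta^2\mathsf Y_k),\qquad\mathsf Y_{k+1}\le\tfrac23\Big(\mathsf Y_k+\tfrac1n\sum_i\mathbb E\|v_i^{k+1}-v_i^k\|^2\Big).$$
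Split $v_i^{k+1}-v_i^k$ into two errors and a gradient difference. This bounds the last average by a constant times $\mathsf U_{k+1}+\mathsf U_k+\mathsf X_{k+1}+\mathsf X_k+\eta^2\mathsf G_k$. Summing over $k<K$ and taking $c$ small gives
$$\mathsf X\lesssim\eta^2(\Delta+\mathsf U+\eta^2\mathsf G).\tag{10}$$

The coin $l_i^{k+1}$ is independent of $(x_r^{k+1})_r$ and $\tau_i^k$. Using the zero mean of the errors and Young's inequality with parameter $P/2$, we get
$$\mathsf Q_{k+1}\le P\mathsf X_{k+1}+\Big(1-\frac P2\Big)\mathsf Q_k+\frac{3\eta^2}P\mathsf G_k+\frac{\eta^2}n\mathsf U_k.$$
Thus $\mathsf Q\le2\mathsf X+6\eta^2\mathsf G/P^2+2\eta^2\mathsf U/(nP)$. Combine this with $\mathsf U\le2\mathsf X+2\mathsf Q$, (10) and $\eta^2\le c^2P$. For small $c$, we obtain $\mathsf U\lesssim\eta^2\Delta+\eta^2\mathsf G/P^2$. Consequently
$$\mathsf X+\frac\eta n\mathsf U\lesssim\eta^2\Delta+\Big(\frac{\eta^4}{P^2}+\frac{\eta^3}{nP^2}\Big)\mathsf G.$$
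For small $c$ the left side is therefore at most $\Delta+\mathsf G/2$, and (9) proves the claim. ∎

### B. Proof of Proposition V.5

If $\eta\ge2$, the problem $f_{i,j}(x)=x^2/2$ with $x^1=\sqrt{2\Delta}$ violates accuracy. So $\eta<2$.

Put $\mu=\min\{1/2,1/(2\eta K)\}$. Choose $\sigma_1,\dots,\sigma_m\in\{-1,0,1\}$ with sum zero and at most one zero, so that their mean square is at least $2/3$. For $x=(a,z)\in\mathbb R^2$, define
$$f_{i,j}(a,z)=\frac\mu2a^2+\frac18z^2+\frac{\sigma_j}2az,\qquad x^1=(\alpha_1,0),\qquad\alpha_1=\sqrt{2\Delta/\mu}.$$
The components are $1$-smooth, every $f_i$ equals $f$, and $f(x^1)-\inf f=\Delta$.

The updates are linear. By induction, the conditional mean of each $x_i^k$, given all coins, is the $k$th gradient descent iterate. Its first coordinate is $\alpha_k=(1-\eta\mu)^{k-1}\alpha_1$, which is at least $\alpha_1/2$ for $k\le K$. With $u_k=\mathbb E(\bar z^k)^2$, this gives
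$$\mathbb E\|\nabla f(\bar x^k)\|^2\ge\frac{\mu\Delta}2+\frac{u_k}{16}.\tag{11}$$
Accuracy excludes $\mu=1/2$. Hence $\mu=1/(2\eta K)$, $\eta K\ge1$ and $K\ge\Delta/(8\epsilon)\ge32$.

Let $J=\lfloor\min\{K/4,1/(2P)\}\rfloor$, and let $\hat a_i^k$ be the first coordinate of $\tau_i^k$. For $K/4<k\le K$, the snapshot $\tau_i^k$ is at least $J$ iterations old with probability $(1-P)^J\ge1/2$. Jensen's inequality, conditional on the coins, gives
$$\mathbb E(a_i^k-\hat a_i^k)^2\ge\tfrac12(J\eta\mu\alpha_1/2)^2=\tfrac14J^2\eta^2\mu\Delta.$$

The second coordinate satisfies
$$\bar z^{k+1}=\Big(1-\frac\eta4\Big)\bar z^k-\frac\eta{2n}\sum_i\sigma_{j_i^k}(a_i^k-\hat a_i^k).$$
Therefore, for $K/4<k\le K$,
$$u_{k+1}\ge\Big(1-\frac\eta2\Big)u_k+\frac{\eta^4J^2\mu\Delta}{24n}.$$
When $k\ge K/2$, this recursion has been applied at least $K/8$ times. Since $\eta K\ge1$, it follows that $u_k\gtrsim\eta^3J^2\mu\Delta/n$ for $K/2\le k\le K$. Averaging (11) gives
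$$\epsilon\gtrsim\frac\Delta K\Big(\frac1\eta+\frac{\eta^2J^2}n\Big)\ge\frac\Delta K\max\Big\{\frac12,\Big(\frac{J^2}n\Big)^{1/3}\Big\}.$$
The claim follows because $J+1\ge\frac14\min\{K,1/P\}$. ∎
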